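# Reverse hypercontractivity of products of quantum depolarizing channels: the optimal state-independent time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all triples $(p,q,t)$, with $p<q<1$ non-zero, for which the inequality $\|\Phi_t(X)\|_{p,\sigma}\ge\|X\|_{q,\sigma}$ holds for every tensor product of generalized depolarizing channels, whatever the number of factors, their finite dimensions and their faithful invariant states. If $p$ and $q$ have the same sign, it holds exactly when $t\ge t_*(p,q)$, where $t_*$ is defined by an inequality in one real variable. This time is strictly smaller than that of Beigi, Datta and Rouzé, and the gain is unbounded as $q\to1$. If $p<0<q$, no time works for all states, contrary to their statement. In that range we show that, for local states whose largest condition number is $\kappa$, the best time lies between $\frac12\log\kappa$ and $\log\kappa+C(p,q)$. As applications, we improve the known state-independent $p$-log-Sobolev constants for $0<p<1$, and prove large-time reverse hypercontractivity for tensor powers of any finite-dimensional primitive quantum Markov semigroup.

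## 1 Introduction

Let $\pi$ be a probability distribution on a finite set, and let $T_tf=e^{-t}f+(1-e^{-t})\mathbb E_\pi f$ be the associated *simple semigroup*. Following Borell's work on the uniform two-point space [6], Mossel, Oleszkiewicz and Sen [18] proved the *reverse hypercontractivity inequality* $\|T_tf\|_p\ge\|f\|_q$ for $f>0$, $p<q<1$ and
$$t\ge\log\frac{1-p}{1-q}.\tag{1}$$
This condition does not involve $\pi$, and it also suffices for products of simple semigroups. Both features matter in applications, such as the strong converse bounds of [17]. The time (1) is not the best one. By [18, Theorem 1.12] it may be replaced by
$$t_0(p,q):=\begin{cases}\log\dfrac{2-p}{2-q},&p<q\le0,\\[2mm] \log\dfrac{(1-p)(2-q)}{(1-q)(2-p)},&0\le p<q<1.\end{cases}\tag{2}$$

**Quantum reverse hypercontractivity inequalities.** Cubitt, Kastoryano, Montanaro and Temme [8] began the non-commutative theory with unital semigroups. The quantum counterpart of $T_t$ is the *generalized depolarizing semigroup* $X\mapsto e^{-t}X+(1-e^{-t})\operatorname{tr}(\sigma X)\mathbb I$, for which tensorization is no longer automatic. Beigi, Datta and Rouzé [4, Theorem 19] showed that any product of such semigroups has $1$-log-Sobolev constant at least $1/4$; see also [7]. From this bound and their quantum Stroock–Varopoulos inequality they deduced reverse hypercontractivity of all such products at the time (1) [4, Corollary 20].

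Gao and Rouzé [13] later obtained tensor-stable $1$-log-Sobolev constants for all GNS-symmetric semigroups in finite dimensions. Wu [22] found positive results and obstructions for reverse hypercontractivity under KMS symmetry. Forward hypercontractivity of products of qudit depolarizing channels is treated in [10, 11]. To our knowledge, (1) has remained the best state-independent time for the reverse inequality, and even (2) was not known for quantum products.

### 1.1 Our results

For $r<1$ and $x>0$ put $\varphi_r(x):=x-1-(x^r-1)/r$, with $\varphi_0(x):=x-1-\log x$. For $p<q<1$ let $t_*(p,q)$ be the least $t\ge0$ such that $\lambda=e^{-t}$ satisfies
$$\varphi_p(1-\lambda+\lambda x)\le\varphi_q(x)\qquad\forall x>0.\tag{3}$$

Our main result, Theorem 6, concerns non-zero exponents of the same sign. It says that reverse hypercontractivity holds for all products of generalized depolarizing channels *if and only if* $t\ge t_*(p,q)$. In this range $t_*\le t_0<\log\frac{1-p}{1-q}$. For fixed $p$ and $q\to1$,
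$$t_*(p,q)=\log\frac1{1-q}-\log\log\frac1{1-q}+o(1),\tag{4}$$
so the gain over both (1) and (2) is unbounded. Optimality refers to times valid for all states. We do not determine the best time for a fixed state.

Our second result, Theorem 9, concerns $p<0<q<1$. If $\kappa$ is the largest condition number of the local states, then $t\ge\frac12\log\kappa$ is necessary and $t\ge t_*(p,0)+t_*(0,q)+\log\kappa$ is sufficient, for any number of factors. We leave the gap between these bounds open. Applications are given in Section 6.

The proof of Theorem 6 does not use log-Sobolev inequalities. For functions, one can integrate a pointwise inequality such as (3), which is the method of [18, Section 7], and then tensorize by Minkowski's inequality. For operators, we integrate (3) against Heinävaara's tracial joint spectral measure [14] and estimate the result by the Golden–Thompson inequality (Theorem 3). We then change the exponent from $q$ to $p$ one factor at a time, using a mixed quasi-norm.

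That quasi-norm is Pisier's formula [21] taken below exponent one. The use of such norms for tensorization goes back to [9], and versions below exponent one are studied in [15, 16]. We need no results from that theory, and no restriction on $1/p-1/q$.

### 1.2 An example with exponents of opposite signs

The necessary condition above contradicts [4, Corollary 20] for $p<0<q$, so we give a direct check. Take one qubit, and
$$\sigma=\begin{pmatrix}1-\delta&0\\0&\delta\end{pmatrix},\qquad X=\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix}.$$
With the definitions of [4], recalled in Section 2,
$$\|\Phi_t(X)\|_{-1,\sigma}=\frac1{\operatorname{tr}[\sigma\Phi_t(X)^{-1}]}=1-e^{-2t}\varepsilon^2,$$
$$\|X\|_{1/2,\sigma}=\big(\operatorname{tr}\sqrt{\sigma X\sigma}\big)^2=1-2\delta(1-\delta)\big(1-\sqrt{1-\varepsilon^2}\big).$$
Condition (1) allows $t=\log4$. For $\varepsilon=4/5$ and $\delta=1/100$ the two values are $0.96$ and $0.99208$, so the inequality fails.

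The cause is that $r\mapsto\|X\|_{r,\sigma}$ can jump at $r=0$ (Lemma 10). The argument in [4] integrates a derivative in $r$, which is valid on either side of zero but misses the jump. Their strong converse bounds are derived through the range $p<0<q$ [4, Lemma 18], so those derivations need revisiting for non-commuting states. We make no claim about the bounds themselves.

## 2 Notations

All Hilbert spaces are finite-dimensional. We write $X>0$ for positive definite operators and $\mathcal D_+(\mathcal H)$ for the faithful states on $\mathcal H$. Operators and maps on a subsystem are tensored with identities without comment. We abbreviate "unital and completely positive" to UCP.

### 2.1 Non-commutative weighted $L_p$-spaces

Let $\|X\|_r=(\operatorname{tr}|X|^r)^{1/r}$. For $\sigma\in\mathcal D_+(\mathcal H)$, $X,Y>0$ and $r\ne0$, define
$$\Gamma_\sigma^a(X):=\sigma^{a/2}X\sigma^{a/2},\qquad\|X\|_{r,\sigma}:=\big\|\Gamma_\sigma^{1/r}(X)\big\|_r,\qquad\langle X,Y\rangle_\sigma:=\operatorname{tr}[X\Gamma_\sigma(Y)].$$
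The quantity $\|X\|_{r,\sigma}$ is monotone in $X$ for the operator order, and $\|X\|_{-r,\sigma}=\|X^{-1}\|_{r,\sigma}^{-1}$. By Hölder's inequality for Schatten quasi-norms, it is non-decreasing in $r$ on each of $(-\infty,0)$ and $(0,\infty)$.

Let $\hat r:=r/(r-1)$. The map $r\mapsto\hat r$ is a decreasing involution of $(-\infty,1)$ that exchanges $(0,1)$ and $(-\infty,0)$. We collect four known facts.

**Lemma 1.** *Let $X,Y>0$.*

(i) *(Reverse Hölder duality; see [4, Section 2.1].) For non-zero $r<1$,*
$$\|X\|_{r,\sigma}=\inf_{Z>0}\frac{\langle X,Z\rangle_\sigma}{\|Z\|_{\hat r,\sigma}}.$$

(ii) *(Araki–Lieb–Thirring [1].) For $0<r\le1$, $\operatorname{tr}(X^rY^r)\le\operatorname{tr}(X^{1/2}YX^{1/2})^r$.*

(iii) *(Monotonicity under measurements [20].) If $0<\theta<1$ and the projections $P_j$ sum to $\mathbb I$, then*
$$\operatorname{tr}(X^{1-\theta}Y^\theta)\le\sum_j(\operatorname{tr}P_jX)^{1-\theta}(\operatorname{tr}P_jY)^\theta.$$

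(iv) *(Contractivity [3, 12].) If $\Lambda$ is UCP, $\gamma$ and $\tau$ are faithful states with $\Lambda^*(\gamma)=\tau$, and $r\ge1$, then $\|\Lambda(X)\|_{r,\gamma}\le\|X\|_{r,\tau}$.*

Part (iv) is data processing for the sandwiched Rényi divergence, applied to the channel $\Gamma_\gamma\circ\Lambda\circ\Gamma_\tau^{-1}$.

### 2.2 Generalized depolarizing semigroups

Given $\sigma_i\in\mathcal D_+(\mathcal H_i)$ for $1\le i\le n$, put
$$\Phi_{t,i}(X):=e^{-t}X+(1-e^{-t})\operatorname{tr}(\sigma_iX)\mathbb I,\qquad\Phi_t:=\bigotimes_{i=1}^n\Phi_{t,i},\qquad\sigma:=\bigotimes_{i=1}^n\sigma_i.$$
The maps $\Phi_t$ form a semigroup and are self-adjoint for $\langle\cdot,\cdot\rangle_\sigma$. The inequality under study is
$$\|\Phi_t(X)\|_{p,\sigma}\ge\|X\|_{q,\sigma}\qquad\forall X>0.\tag{5}$$

### 2.3 The time $t_*$

The function $\varphi_r(x)=\int_1^x(1-u^{r-1})\,du$ is convex in $x$, with minimum $0$ at $x=1$. Hence the left side of (3) is non-decreasing in $\lambda\in[0,1]$, and (3) holds for $\lambda=e^{-t}$ exactly when $t\ge t_*(p,q)$. Since $\varphi_r(x)$ is non-increasing in $r$, the time $t_*(p,q)$ is non-increasing in $p$ and non-decreasing in $q$. The following properties are proved in Appendix A.

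**Proposition 2.** *Let $p<q<1$.*

(i) *$t_*(p,q)=t_*(\hat q,\hat p)$.*

(ii) *If $pq\ge0$, then $t_*(p,q)\le t_0(p,q)<\log\frac{1-p}{1-q}$.*

(iii) *For fixed $p$, the expansion (4) holds as $q\to1$.*

## 3 A trace inequality

In this section we lift (3) to pairs of non-commuting operators.

**Theorem 3.** *Let $0<p<q<1$, and let $\lambda\in[0,1]$ satisfy (3). Suppose that $A,Z>0$ and $\operatorname{tr}(A^{q-1}Z)=\operatorname{tr}A^q$. Put $\gamma=A^q/\operatorname{tr}A^q$ and $V=(1-\lambda)A+\lambda Z$. Then*
$$\operatorname{tr}\big(\gamma^{1-p/q}V^p\big)\ge\|Z\|_q^p.$$

We use the following case of Heinävaara's theorem, obtained by taking $f(y)=y_+^q$ in [14, Theorem 1.4]. For Hermitian matrices $A,Z$ there is a positive measure $\mu$ on $\mathbb R^2$ such that, for $q>0$ and $u,v\in\mathbb R$,
$$\operatorname{tr}(uA+vZ)_+^q=q(q+1)\int(ua+vb)_+^q\,d\mu(a,b).\tag{6}$$

**Lemma 4.** *For $A,Z>0$ and $q>0$ there is a finite positive measure $\nu$, with compact support in $(0,\infty)$, such that*
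$$\operatorname{tr}(uA+vZ)^q=\int(u+vx)^q\,d\nu(x)\qquad\forall u,v\ge0.\tag{7}$$

*Proof.* Choose $0<m<M$ with $mA\le Z\le MA$. The left side of (6) vanishes for $(u,v)=(m,-1)$ and for $(u,v)=(-M,1)$. Thus $ma\le b\le Ma$ for $\mu$-almost every $(a,b)$. Away from the origin this gives $a>0$ and $b/a\in[m,M]$. Let $\nu$ be the image of $q(q+1)a^q\,d\mu$ under $(a,b)\mapsto b/a$. Then (7) holds, and the mass of $\nu$ is $\operatorname{tr}A^q$. ∎

Formula (7) evaluates only $q$-th powers. The next lemma controls lower moments.

**Lemma 5.** *Let $0<p<q<1$, and let $\nu$ satisfy (7) for $A,Z>0$. Then*
$$\int x^p\,d\nu(x)\le\operatorname{tr}(A^{q-p}Z^p).$$

*Proof.* Write $A=\sum_ia_i|e_i\rangle\langle e_i|$ and $Z=\sum_jz_j|f_j\rangle\langle f_j|$. As in [19], consider the overlaps $c_{ij}=|\langle e_i|f_j\rangle|^2$, which form a doubly stochastic matrix. For $h,v>0$, the Golden–Thompson inequality [5] gives
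$$\operatorname{tr}e^{-h(A+vZ)}\le\sum_{i,j}c_{ij}\,e^{-h(a_i+vz_j)}.$$
Since $y^q=\frac{q}{\Gamma(1-q)}\int_0^\infty(1-e^{-hy})h^{-q-1}dh$, it follows that
$$\operatorname{tr}(A+vZ)^q\ge\sum_{i,j}c_{ij}(a_i+vz_j)^q.$$
Put $g(a,b)=a^q+b^q-(a+b)^q\ge0$. By (7),
$$\int g(1,vx)\,d\nu(x)=\operatorname{tr}A^q+\operatorname{tr}(vZ)^q-\operatorname{tr}(A+vZ)^q\le\sum_{i,j}c_{ij}\,g(a_i,vz_j).\tag{8}$$
As $0<g(1,v)\le\min\{1,v^q\}$, the constant $C=\int_0^\infty g(1,v)v^{-p-1}dv$ is positive and finite. By homogeneity,
$$\int_0^\infty g(a,vb)\,v^{-p-1}dv=Ca^{q-p}b^p.$$
Integrating (8) against $v^{-p-1}dv$ and dividing by $C$ proves the lemma. ∎

*Proof of Theorem 3.* Take $\nu$ from Lemma 4 for the pair $(A,Z)$. Formula (7) and its derivative in $v$ at $(u,v)=(1,0)$ give
$$\int d\nu=\operatorname{tr}A^q,\qquad\int x^q\,d\nu=\operatorname{tr}Z^q,\qquad\int x\,d\nu=\operatorname{tr}(A^{q-1}Z).$$
In particular $\int(x-1)\,d\nu=0$. With $\theta=p/q$, condition (3) reads
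$$(1-\lambda+\lambda x)^p\ge1-\theta+\theta x^q-p(1-\lambda)(x-1).$$
The image of $\nu$ under $x\mapsto1-\lambda+\lambda x$ satisfies (7) for the pair $(A,V)$. Lemma 5 for that pair yields
$$\operatorname{tr}(A^{q-p}V^p)\ge\int(1-\lambda+\lambda x)^p\,d\nu\ge(1-\theta)\operatorname{tr}A^q+\theta\operatorname{tr}Z^q\ge(\operatorname{tr}A^q)^{1-\theta}(\operatorname{tr}Z^q)^\theta.$$
Now divide by $(\operatorname{tr}A^q)^{1-\theta}$. ∎

## 4 Tensorization

We come to the main result.

**Theorem 6.** *Let $0<p<q<1$ or $p<q<0$, and let $t\ge0$. The following are equivalent.*

(i) *Inequality (5) holds for all $n$, all finite-dimensional $\mathcal H_1,\dots,\mathcal H_n$ and all $\sigma_i\in\mathcal D_+(\mathcal H_i)$.*

(ii) *$t\ge t_*(p,q)$.*

The proof needs two lemmas. In both, $0<p<q<1$, and $s>0$ is defined by
$$\frac1s=\frac1p-\frac1q,\qquad\text{so that}\qquad 1-\frac pq=\frac ps.$$
The first lemma takes the place of Minkowski's inequality.

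**Lemma 7.** *Let $\gamma\in\mathcal D_+(\mathcal H_R\otimes\mathcal H_S)$ and $\tau=\operatorname{tr}_S\gamma$. For every $V>0$ on $\mathcal H_R\otimes\mathcal H_S$ and every $\beta\in\mathcal D_+(\mathcal H_R)$,*
$$\operatorname{tr}\big(\gamma^{p/s}V^p\big)\le\big\|\Gamma_\beta^{-1/s}\Gamma_\tau^{1/s}(V)\big\|_q^p.$$

*Proof.* Put $G=\Gamma_\tau^{-1/s}(\beta^{1/s})$, so that $\|G\|_{s,\tau}=1$. The operator $K=\beta^{-1/(2s)}\tau^{1/(2s)}$ satisfies $K^\dagger K=G^{-1}$. By the polar decomposition, the right side of the claim equals
$$\|KVK^\dagger\|_q^p=\|G^{-1/2}VG^{-1/2}\|_q^p.$$

Suppose first that $s\ge1$. Lemma 1(ii) and Hölder's inequality give
$$\begin{aligned}\big[\operatorname{tr}(\gamma^{p/s}V^p)\big]^{1/p}&\le\big\|V^{1/2}\gamma^{1/(2s)}\big\|_{2p}^2\\&\le\big\|V^{1/2}G^{-1/2}\big\|_{2q}^2\,\big\|G^{1/2}\gamma^{1/(2s)}\big\|_{2s}^2\\&=\|G^{-1/2}VG^{-1/2}\|_q\,\|G\otimes\mathbb I_S\|_{s,\gamma}.\end{aligned}$$
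By Lemma 1(iv), applied to $G\mapsto G\otimes\mathbb I_S$, the last factor is at most $\|G\|_{s,\tau}=1$.

Now suppose that $s<1$. Let $\theta=p/q$, and let $G\otimes\mathbb I_S=\sum_jg_jP_j$ be the spectral decomposition. Since $s(1-\theta)=q\theta$, Lemma 1(iii) and the scalar Hölder inequality give
$$\begin{aligned}\operatorname{tr}\big(\gamma^{1-\theta}(V^q)^\theta\big)&\le\sum_j\big(g_j^s\operatorname{tr}P_j\gamma\big)^{1-\theta}\big(g_j^{-q}\operatorname{tr}P_jV^q\big)^\theta\\&\le\big(\operatorname{tr}\tau G^s\big)^{1-\theta}\big(\operatorname{tr}G^{-q}V^q\big)^\theta.\end{aligned}$$
Both $s$ and $q$ are less than $1$. Lemma 1(ii) therefore gives $\operatorname{tr}\tau G^s\le\|G\|_{s,\tau}^s=1$ and $\operatorname{tr}G^{-q}V^q\le\|G^{-1/2}VG^{-1/2}\|_q^q$. ∎

The second lemma arranges that the state $\gamma$ of Theorem 3 has the marginal needed in Lemma 7.

**Lemma 8.** *For every $W>0$ on $\mathcal H_R\otimes\mathcal H_S$ there is $\omega\in\mathcal D_+(\mathcal H_R)$ such that $B=\Gamma_\omega^{-1/s}(W)$ satisfies $\operatorname{tr}_SB^q=(\operatorname{tr}B^q)\,\omega$.*

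*Proof.* Choose $c>0$ with $W\ge c\mathbb I$. Then $\|\Gamma_\omega^{-1/s}(W)\|_q\ge c\|\omega^{-1/s}\|_\infty$, which diverges at the boundary of $\mathcal D_+(\mathcal H_R)$. Hence the left side has a minimizer $\omega$.

For invertible $K$ on $\mathcal H_R$, set
$$J(K)=\log\|KWK^\dagger\|_q+\log\|(KK^\dagger)^{-1}\|_s.$$
Every such $K$ is a positive multiple of $U\rho^{-1/(2s)}$, with $U$ unitary and $\rho\in\mathcal D_+(\mathcal H_R)$, and then $J(K)=\log\|\Gamma_\rho^{-1/s}(W)\|_q$. So $\omega^{-1/(2s)}$ minimizes $J$. For every Hermitian $H$ on $\mathcal H_R$ we get
$$0=\frac{d}{d\varepsilon}J\big(e^{\varepsilon H}\omega^{-1/(2s)}\big)\Big|_{\varepsilon=0}=2\,\frac{\operatorname{tr}(HB^q)}{\operatorname{tr}B^q}-2\operatorname{tr}(H\omega),$$
which is the claim. ∎

*Proof of Theorem 6.* Put $\lambda=e^{-t}$.

**(ii) implies (i) for $0<p<q<1$.** Write $\sigma_{\le k}=\sigma_1\otimes\dots\otimes\sigma_k$, and define $\sigma_{<k}$ and $\sigma_{>k}$ similarly. For $Y>0$ and $0\le k\le n$, let
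$$N_k(Y):=\inf_{\beta\in\mathcal D_+(\mathcal H_1\otimes\dots\otimes\mathcal H_k)}\Big\|\Gamma_\beta^{-1/s}\,\Gamma_{\sigma_{\le k}}^{1/p}\,\Gamma_{\sigma_{>k}}^{1/q}(Y)\Big\|_q.$$
Then $N_0(Y)=\|Y\|_{q,\sigma}$. Choosing $\beta$ proportional to $\Gamma_\sigma^{1/p}(Y)^p$ shows that $N_n(Y)\le\|Y\|_{p,\sigma}$. Since $\Phi_t=\Phi_{t,n}\circ\dots\circ\Phi_{t,1}$, it is enough to prove
$$N_k\big(\Phi_{t,k}(Y)\big)\ge N_{k-1}(Y),\qquad1\le k\le n.\tag{9}$$

Let $R$ consist of the factors before $k$, and $S$ of those after $k$. Define
$$U=\Gamma_{\sigma_{<k}}^{1/p}\Gamma_{\sigma_{>k}}^{1/q}(Y),\qquad W=\operatorname{tr}_k(\sigma_kU)>0.$$
Take $\omega$ and $B=\Gamma_\omega^{-1/s}(W)$ from Lemma 8, and put
$$Z=\Gamma_{\sigma_k}^{1/q}\Gamma_\omega^{-1/s}(U),\qquad A=\sigma_k^{1/q}\otimes B,\qquad V=(1-\lambda)A+\lambda Z.$$
The choice $\beta=\omega$ in the definition of $N_{k-1}$ gives $\|Z\|_q\ge N_{k-1}(Y)$. Moreover,
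$$\operatorname{tr}(A^{q-1}Z)=\operatorname{tr}\big[(\sigma_k\otimes B^{q-1})\,\Gamma_\omega^{-1/s}(U)\big]=\operatorname{tr}B^q=\operatorname{tr}A^q,$$
so Theorem 3 applies to $A$ and $Z$. Its state is $\gamma=\sigma_k\otimes B^q/\operatorname{tr}B^q$. By Lemma 8, the marginal of $\gamma$ on the first $k$ factors is $\tau=\omega\otimes\sigma_k$.

Next, $\Phi_{t,k}(U)=\lambda U+(1-\lambda)\mathbb I_k\otimes W$, so $V=\Gamma_{\sigma_k}^{1/q}\Gamma_\omega^{-1/s}\Phi_{t,k}(U)$. The map $\Phi_{t,k}$ commutes with maps on the other factors, and $1/s+1/q=1/p$. Therefore
$$\Gamma_\tau^{1/s}(V)=\Gamma_{\sigma_k}^{1/p}\Phi_{t,k}(U)=\Gamma_{\sigma_{\le k}}^{1/p}\Gamma_{\sigma_{>k}}^{1/q}\big(\Phi_{t,k}(Y)\big).$$
Apply Lemma 7, with the first $k$ factors as its first system, and then Theorem 3:
$$N_k\big(\Phi_{t,k}(Y)\big)^p\ge\operatorname{tr}\big(\gamma^{p/s}V^p\big)\ge\|Z\|_q^p\ge N_{k-1}(Y)^p.$$
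This proves (9).

**(ii) implies (i) for $p<q<0$.** Here $0<\hat q<\hat p<1$, and $t\ge t_*(\hat q,\hat p)$ by Proposition 2(i). For $X,Y>0$, Lemma 1(i) and the previous case give
$$\langle\Phi_t(X),Y\rangle_\sigma=\langle X,\Phi_t(Y)\rangle_\sigma\ge\|X\|_{q,\sigma}\|\Phi_t(Y)\|_{\hat q,\sigma}\ge\|X\|_{q,\sigma}\|Y\|_{\hat p,\sigma}.$$
Dividing by $\|Y\|_{\hat p,\sigma}$ and taking the infimum over $Y$ yields (5).

**(i) implies (ii).** Let $n=1$, and let $P$ be a projection commuting with $\sigma$, with $\operatorname{tr}(\sigma P)=\varepsilon$. For $x>0$ take $X=\mathbb I+(x-1)P$. Then
$$\Phi_t(X)=\big(1+(1-\lambda)(x-1)\varepsilon\big)\mathbb I+\lambda(x-1)P.$$
Operators $Y>0$ commuting with $\sigma$ satisfy $\|Y\|_{r,\sigma}^r=\operatorname{tr}(\sigma Y^r)$. Expanding in $\varepsilon$, we find
$$\log\|\Phi_t(X)\|_{p,\sigma}-\log\|X\|_{q,\sigma}=\varepsilon\big[\varphi_q(x)-\varphi_p(1-\lambda+\lambda x)\big]+O(\varepsilon^2).$$
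Letting $\varepsilon\to0$ gives (3). ∎

*Remark 1.* In the last step one may use $\sigma=\operatorname{diag}(1-\varepsilon,\varepsilon)$, or $\sigma=\mathbb I/d$ with $\varepsilon=1/d$. So $t_*$ is also optimal within the class of qubit factors, and within the class of maximally mixed states of arbitrary dimension.

## 5 Exponents of opposite signs

Let $w_{\max}(\sigma_i)$ and $w_{\min}(\sigma_i)$ be the extreme eigenvalues of $\sigma_i$, and put
$$\kappa:=\max_{1\le i\le n}\frac{w_{\max}(\sigma_i)}{w_{\min}(\sigma_i)}.$$

**Theorem 9.** *Let $p<0<q<1$, and let $\sigma_1,\dots,\sigma_n$ be faithful states.*

(i) *If $t\ge t_*(p,0)+t_*(0,q)+\log\kappa$, then (5) holds.*

(ii) *If (5) holds for some $t\ge0$, then $t\ge\frac12\log\kappa$. In particular, no finite time works for all qubit states, even for $n=1$.*

We first compute the one-sided limits $\|X\|_{0\pm,\sigma}:=\lim_{r\to0^\pm}\|X\|_{r,\sigma}$. Limits of this type were studied by Audenaert and Hiai [2]; we prove the form that we need.

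Write $\sigma=\sum_jw_jP_j$ with $w_1>w_2>\cdots$. Call $T$ *upper triangular* if $P_iTP_j=0$ for $i>j$, and *lower triangular* if this holds for $i<j$. Its *diagonal part* is $\sum_jP_jTP_j$. By the block Cholesky decomposition, every $X>0$ equals $T^\dagger T$ for some upper triangular $T$ with positive definite diagonal part. The same is true with a lower triangular $T$.

**Lemma 10.** *Let $T$ have diagonal part $D>0$. If $T$ is upper triangular, then $\log\|T^\dagger T\|_{0+,\sigma}=2\operatorname{tr}(\sigma\log D)$. If $T$ is lower triangular, then $\log\|T^\dagger T\|_{0-,\sigma}=2\operatorname{tr}(\sigma\log D)$.*

*Proof.* Put
$$C_r=D^{-1}\sigma^{-1/(2r)}T\sigma^{1/(2r)}=D^{-1}\sum_{i,j}(w_j/w_i)^{1/(2r)}P_iTP_j.$$
Then $C_r\to\mathbb I$ as $r\to0^+$ in the first case, and as $r\to0^-$ in the second. Also $\Gamma_\sigma^{1/r}(T^\dagger T)=C_r^\dagger\sigma^{1/r}D^2C_r$. The ratios between the ordered eigenvalues of this operator and those of $\sigma^{1/r}D^2$ lie in $[\|C_r^{-1}\|_\infty^{-2},\|C_r\|_\infty^2]$. Hence the ratio of $\|T^\dagger T\|_{r,\sigma}$ to $(\operatorname{tr}\sigma D^{2r})^{1/r}$ tends to $1$. The latter quantity tends to $\exp(2\operatorname{tr}\sigma\log D)$. ∎

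The next lemma shows that a time independent of $n$ compensates for the jump.

**Lemma 11.** *For every $X>0$, $\|\Phi_{\log\kappa}(X)\|_{0-,\sigma}\ge\|X\|_{0+,\sigma}$.*

*Proof.* We factor the channel through the maximally mixed state, for which there is no jump. Let $\overline{\operatorname{tr}}$ denote the normalized trace. Put $a_i=1/w_{\max}(\sigma_i)$ and $b_i=w_{\max}(\sigma_i)/\kappa\le w_{\min}(\sigma_i)$. Define
$$\begin{aligned}\mathcal M_i(X)&=a_i\Gamma_{\sigma_i}(X)+\operatorname{tr}(\sigma_iX)(\mathbb I-a_i\sigma_i),\\ \mathcal N_i(Y)&=b_i\Gamma_{\sigma_i}^{-1}(Y)+\overline{\operatorname{tr}}(Y)(\mathbb I-b_i\sigma_i^{-1}).\end{aligned}$$
These maps are UCP. If $\operatorname{tr}(\sigma_iX)=0$, then $\mathcal N_i\mathcal M_i(X)=X/\kappa$. Their tensor products $\mathcal M$ and $\mathcal N$ satisfy
$$\mathcal N\mathcal M=\Phi_{\log\kappa},\qquad\overline{\operatorname{tr}}\,\mathcal M(X)=\operatorname{tr}(\sigma X),\qquad\operatorname{tr}[\sigma\mathcal N(Y)]=\overline{\operatorname{tr}}\,Y,$$
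as one checks on a single factor. Both commute with $X\mapsto\sigma X\sigma^{-1}$, and so preserve its eigenspaces. Consequently they preserve upper and lower triangularity, and commute with taking the diagonal part.

Every UCP map $\Lambda$ satisfies $\Lambda(T^\dagger T)\ge\Lambda(T)^\dagger\Lambda(T)$, and $\log\Lambda(D)\ge\Lambda(\log D)$ for $D>0$ [5]. Write $X=T^\dagger T$, with $T$ upper triangular and diagonal part $D>0$, and let $Y=\mathcal M(X)$. Since $\det\mathcal M(T)=\det\mathcal M(D)$,
$$\overline{\operatorname{tr}}\log Y\ge2\,\overline{\operatorname{tr}}\log\mathcal M(D)\ge2\operatorname{tr}(\sigma\log D)=\log\|X\|_{0+,\sigma}.$$
Now write $Y=L^\dagger L$, with $L$ lower triangular and diagonal part $D'>0$. Using $\mathcal N(Y)\ge\mathcal N(L)^\dagger\mathcal N(L)$ and Lemma 10,
$$\log\|\mathcal N(Y)\|_{0-,\sigma}\ge2\operatorname{tr}[\sigma\log\mathcal N(D')]\ge2\,\overline{\operatorname{tr}}\log D'=\overline{\operatorname{tr}}\log Y.$$
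The two displays together prove the lemma. ∎

*Proof of Theorem 9.* (i) Write $t=t_1+\log\kappa+t_2$, with $t_1\ge t_*(p,0)$ and $t_2\ge t_*(0,q)$. By the monotonicity of $t_*$, Theorem 6 applies at time $t_1$ to the pairs $(p,r)$ with $p<r<0$. It also applies at time $t_2$ to the pairs $(r,q)$ with $0<r<q$. Letting $r\to0$ in both and using Lemma 11, we obtain
$$\|\Phi_t(X)\|_{p,\sigma}\ge\|\Phi_{\log\kappa+t_2}(X)\|_{0-,\sigma}\ge\|\Phi_{t_2}(X)\|_{0+,\sigma}\ge\|X\|_{q,\sigma}.$$

(ii) We may assume $\kappa>1$. By testing (5) on operators supported on a factor that attains $\kappa$, we may also assume $n=1$. Let $|u\rangle$ and $|v\rangle$ be unit eigenvectors of $\sigma$ for $w_{\max}$ and $w_{\min}$. For $0<\varepsilon<1$ put $X_\varepsilon=\mathbb I+\varepsilon(|u\rangle\langle v|+|v\rangle\langle u|)$. Then $\Phi_t(X_\varepsilon)=X_{e^{-t}\varepsilon}$. On the span of $|u\rangle,|v\rangle$, the upper and lower triangular factors of $X_\varepsilon$ are
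$$\begin{pmatrix}1&\varepsilon\\0&\sqrt{1-\varepsilon^2}\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\sqrt{1-\varepsilon^2}&0\\\varepsilon&1\end{pmatrix}.$$
By monotonicity in the exponent on each half-line, (5) implies $\|\Phi_t(X_\varepsilon)\|_{0-,\sigma}\ge\|X_\varepsilon\|_{0+,\sigma}$. By Lemma 10 this says
$$w_{\max}\log(1-e^{-2t}\varepsilon^2)\ge w_{\min}\log(1-\varepsilon^2).$$
Letting $\varepsilon\to0$ gives $e^{-2t}\le1/\kappa$. ∎

## 6 Applications

### 6.1 Log-Sobolev constants

Write $\Phi_t=e^{-t\mathcal K_n}$ and $X_p=\Gamma_\sigma^{1/p}(X)$. In the normalization of [4], the entropy and the Dirichlet form are
$$\begin{aligned}\operatorname{Ent}_p(X)&=\operatorname{tr}\big[X_p^p(\log X_p^p-\log\sigma)\big]-\|X\|_{p,\sigma}^p\log\|X\|_{p,\sigma}^p,\\ \mathcal E_p(X)&=\frac{p\hat p}4\operatorname{tr}\big[X_p^{p-1}\,\Gamma_\sigma^{1/p}(\mathcal K_nX)\big],\end{aligned}$$
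with $\mathcal E_1$ defined by continuity. The constant $\alpha_p(\mathcal K_n)$ is the largest $\alpha$ such that $\alpha\operatorname{Ent}_p(X)\le\mathcal E_p(X)$ for all $X>0$.

**Corollary 12.** *For all $n$, all faithful $\sigma_1,\dots,\sigma_n$ and $0<p\le1$,*
$$\alpha_p(\mathcal K_n)\ge\frac{2-p}4.$$

At $p=1$ this recovers [4, Theorem 19]. For $p<1$ it improves the bound $1/4$ obtained there.

*Proof.* Let $p<1$. By [4, Proposition 3],
$$\partial_p\log\|X\|_{p,\sigma}=\frac{\operatorname{Ent}_p(X)}{p^2\|X\|_{p,\sigma}^p},\qquad\partial_t\log\|\Phi_t(X)\|_{p,\sigma}\Big|_{t=0}=\frac{4(1-p)\mathcal E_p(X)}{p^2\|X\|_{p,\sigma}^p}.$$
Theorem 6 and Proposition 2(ii) show that $r\mapsto\|\Phi_{t_0(r,p)}(X)\|_{r,\sigma}$ attains its minimum over $(0,p]$ at $r=p$. Its left derivative there is thus non-positive. Since $\partial_rt_0(r,p)=-1/((1-p)(2-p))$ at $r=p$, we get $\operatorname{Ent}_p(X)\le\frac4{2-p}\mathcal E_p(X)$. The case $p=1$ follows in the limit. ∎

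### 6.2 Channels without reversibility

Put $E_i(X)=\operatorname{tr}(\sigma_iX)\mathbb I$. We call a quantum Markov semigroup $\{\Psi_T:T\ge0\}$ *primitive* if $\Psi_T(X)\to\operatorname{tr}(\rho X)\mathbb I$ as $T\to\infty$, for some faithful state $\rho$.

**Corollary 13.** (i) *Let $(p,q,t)$ satisfy the sufficient condition of Theorem 6 or of Theorem 9, with $q\ge1/2$ or $p\le-1$. Let $\Theta_i$ be UCP maps such that $\Theta_i^*(\sigma_i)=\sigma_i$ and $\Theta_i-(1-e^{-t})E_i$ is completely positive. Then, for all $X>0$,*
$$\|(\Theta_1\otimes\dots\otimes\Theta_n)(X)\|_{p,\sigma}\ge\|X\|_{q,\sigma}.$$

(ii) *For every primitive semigroup and all non-zero $p<q<1$, there is $T_0$ such that*
$$\|\Psi_T^{\otimes n}(X)\|_{p,\rho^{\otimes n}}\ge\|X\|_{q,\rho^{\otimes n}}\qquad\forall\,T\ge T_0,\ n\ge1,\ X>0.$$

*Proof.* (i) The map $\Lambda=\bigotimes_ie^t\big(\Theta_i-(1-e^{-t})E_i\big)$ is UCP and preserves $\sigma$, and $\bigotimes_i\Theta_i=\Phi_t\Lambda=\Lambda\Phi_t$.

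As in [4, Appendix A], any such map satisfies $\|\Lambda(X)\|_{r,\sigma}\ge\|X\|_{r,\sigma}$ for $r\le-1$ and for $1/2\le r<1$. The first range follows from $\Lambda(X)^{-1}\le\Lambda(X^{-1})$ and Lemma 1(iv). The second follows from the first by Lemma 1(i), because the adjoint $\Gamma_\sigma^{-1}\Lambda^*\Gamma_\sigma$ is again UCP and preserves $\sigma$. Now combine this with (5), using $\Phi_t\Lambda$ if $q\ge1/2$ and $\Lambda\Phi_t$ if $p\le-1$.

(ii) If $q>0$ we may increase $q$ to at least $1/2$, and if $q<0$ we may decrease $p$ to at most $-1$. Fix a time $t$ as in (i); it does not depend on $n$. With $E(X)=\operatorname{tr}(\rho X)\mathbb I$, the map $\Psi_T-(1-e^{-t})E$ converges to $e^{-t}E$, whose Choi matrix is positive definite. It is therefore completely positive for all large $T$, and (i) applies. ∎

## Appendix

### A Proof of Proposition 2

(i) For $z>0$, the function $y\mapsto(z-1)(y-1)+\varphi_{\hat p}(y)$ is minimized at $y=z^{p-1}$, with value $-\varphi_p(z)$. Hence (3) is equivalent to
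$$\lambda(x-1)(y-1)+\varphi_q(x)+\varphi_{\hat p}(y)\ge0\qquad\forall x,y>0.$$
Replacing $(p,q)$ by $(\hat q,\hat p)$ only exchanges $x$ and $y$.

(ii) We compare second derivatives, as in [18]. Let $p<q\le0$ and $\lambda=(2-q)/(2-p)$. Both sides of (3) and their first derivatives vanish at $x=1$. Since $1-\lambda+\lambda x\ge x^\lambda$, the second derivative of the left side satisfies
$$\lambda^2(1-p)(1-\lambda+\lambda x)^{p-2}\le\lambda^2(1-p)x^{q-2}\le(1-q)x^{q-2}=\varphi_q''(x).$$
The second inequality holds because $(2-r)^2/(1-r)$ decreases on $(-\infty,0]$. This proves $t_*\le t_0$ for $p<q\le0$. The range $0\le p<q<1$ follows from (i) and $2-\hat r=(2-r)/(1-r)$. The strict inequality is immediate from (2).

(iii) Put $\delta=1-q$, $L=\log(1/\delta)$ and $\lambda=c\delta L$, with $c>0$ fixed. It suffices to show that, for small $\delta$, (3) fails if $c>1$ and holds if $c<1$.

Let $c>1$ and $x=1/\delta$. Then $\varphi_q(x)\le\delta x\log x=L$. Since $\varphi_p(y)/y\to1$ as $y\to\infty$, the left side of (3) is $(c+o(1))L$. So (3) fails.

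Let $c<c'<1$. On $(0,\delta^{-c'}]$ the second derivative of the left side of (3) is $O(\delta^2L^2)$, uniformly in $x$, whereas
$$\varphi_q''(x)=\delta x^{-1-\delta}\ge\delta^{1+c'(1+\delta)}.$$
Thus (3) holds on this interval for small $\delta$. On $[\delta^{-c'},\infty)$ the first derivative of the left side is at most $\lambda$, whereas $\varphi_q'(x)\ge1-e^{-c'\delta L}\ge\lambda$ for small $\delta$. So (3) holds for all $x>0$. ∎
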